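# Kernel freezing and a cube law for the second screening in VPINNs with a shared trunk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under dominant convection, the diffusive equations of a coupled system see the tangent kernel of a variational physics-informed neural network (VPINN) only through a Schur complement. Kouma and Bomisso, who found this second screening, estimate its effect at $O(1/M)$ for a shared trunk of width $M$. We ask how far down the spectrum it remains small. We treat their network, with one tanh layer and standard normal weights, in every dimension $d$. The kernel freezes at an explicit frequency of order $(\log M)^{3/2}$. Above it, a few neurons carry the kernel, whose normalized limit is random and has nonzero cross blocks. With $N$ B-spline test functions and a width polynomial in $N$, the screening sets in at the training rate $(N/M)^3$, and the exponent $3$ is sharp. Between the rates $(N/M)^3$ and $M^{-3}$, the worst slowdown is of exact order $(\log M)^2$. Over the whole spectrum, the geometric mean of the diffusive rates is divided by at least $\exp(N^{1/d-o(1)})$.

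**Keywords:** physics-informed neural networks, neural tangent kernel, dominant convection, Schur complement, random energy model

## 1. Introduction

A VPINN minimizes the squared residuals of a weak formulation over a finite family of test functions [2]. Kouma and Bomisso [1] study its training for systems in which only some components are transported. As the convection strength tends to infinity, the diffusive residuals lose the part of the tangent kernel that is correlated with the convective outputs. This second screening multiplies their training rates by a factor between $1-\rho^2$ and $1$, where $\rho$ is the largest canonical correlation between the two groups.

At infinite width the kernel is diagonal [3], so that $\rho=0$. The measurements of [1] give $\rho^2=O(1/M)$, and its Section 5.3 concludes that the second screening contributes little to the gap between shared and disjoint architectures. This estimate holds the test functions fixed. Yet the two-dimensional Gram matrix of [1] has a condition number of order $10^{10}$ without convection, at $M=80$. Entrywise errors of order $M^{-1/2}$ do not control most of such a spectrum.

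Earlier work approaches this issue from two sides. For physics-informed networks, Lyu [4] proves positivity criteria and finite-width convergence for a fixed family of constraints, and Park, Kim and Hong [5] analyze preconditioners for separate subnetworks. Neither quantifies the screening. For random features, ridge leverage scores show that a width of order $1/\lambda$, up to logarithms, reproduces a kernel down to the eigenvalue $\lambda$ [6, 7]. This order is necessary for the classical Fourier features of the Gaussian kernel [7].

Our question is: on which part of the spectrum is the second screening of a finite trunk small? It has three parts.

- **(Q1)** Up to which frequency is the kernel diagonal, and what replaces it beyond?
- **(Q2)** With $N$ test functions, at which training rate does the screening set in?
- **(Q3)** What does it cost over the whole spectrum?

We obtain three answers.

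- **(A1)** The kernel is diagonal up to an explicit frequency of order $(\log M)^{3/2}$. Beyond it, the limit is a stable random matrix and $\rho$ does not vanish (Theorem 3.1). The width needed to reproduce the kernel down to $\lambda$ is $\lambda^{-1/3+o(1)}$ (Corollary 3.4 and Remark 3.5).
- **(A2)** The critical rate is $(N/M)^3$ on the logarithmic scale. Just below it the worst slowdown is of order $(\log M)^2$ (Theorem 4.1). The cause is that the transport equations capture the hidden weights of $N^{1-o(1)}$ of the largest neurons (Proposition 4.2).
- **(A3)** The geometric mean of the rates falls by a factor almost exponential in the inverse mesh size, at every polynomial width (Theorem 5.1).

Several ideas are borrowed. The transition in (A1) is that of the random energy model [8] and of sums of random exponentials [9]. Stable tangent kernels are known for heavy-tailed initializations [10], whereas our weights are Gaussian. Recognizing a tanh neuron by its complex poles is an idea of Fefferman [11]. Testing one random vector against a normal to the others is a standard device for random matrices [12].

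The setting is described in Section 2, and the three questions occupy Sections 3, 4 and 5.

## 2. Framework

### 2.1. Notation

Limits are taken as $M\to\infty$, and $\ell=\log M$. The positive constants $c,C$ depend only on the system and on the fixed exponents. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$. An event holds *with high probability* if its probability tends to one. The pairing $\langle\cdot,\cdot\rangle$ is the bilinear integral over $\Omega=(0,1)^d$.

### 2.2. The system and the network

The components are split into nonempty sets $\mathcal C$ (convective) and $\mathcal D$ (diffusive), with $\mathcal C\cup\mathcal D=\{1,\dots,n\}$. The steady operator of [1] is
$$\mathcal Lu=-E\Delta u+b\,(\beta\cdot\nabla)P_{\mathcal C}u+Hu .$$
Here $E=\operatorname{diag}(\varepsilon_i)\succ0$, $H$ is symmetric positive semidefinite, $|\beta|=1$, and $P_{\mathcal C}$ projects onto $\mathcal C$.

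The network is
$$u_\theta(x)=g(x)\Big(M^{-1/2}\sum_{j=1}^Ma_j\,\sigma_{w_j}(x)+a_0\Big),\qquad \sigma_w(x)=\tanh(w\cdot\tilde x),$$
with $\tilde x=(x/\sqrt d,1)$ and $g(x)=\prod_kx_k(1-x_k)$. The vectors $a_j\in\mathbb R^n$ and $w_j\in\mathbb R^{d+1}$ are independent and standard normal. We write $e_\circ$ for the bias direction in $\mathbb R^{d+1}$, and $\Theta$ for the tangent kernel at initialization. We use without mention that, with high probability,
$$|w_j|\le2\sqrt\ell,\qquad M^{-2}\le|a_{ji}|\le\ell\qquad\text{for all }i\text{ and all }j\ge1.$$

Let $B_h$ be the centered tensor cubic B-spline of mesh size $h$ and integral one. The test space $V$ is spanned by its translates by $h\mathbb Z^d$ that are supported in $\overline\Omega$. It has dimension $N\sim h^{-d}$ and carries the $L^2$ norm. The residuals $\langle\mathcal Lu_\theta-f,v\rangle$, $v\in V^n$, have a Jacobian $J_0+bJ_1$.

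### 2.3. Responses

Let $T=(T_1,\dots,T_n)$ be linear functionals on $C^2(\overline\Omega)$, with dual norm $\|T\|$. Their *response* is $R(w)=T\sigma_w$. The parameter gradient $\gamma(T)$ of $\sum_iT_i(u_{\theta,i}/g)$ has the blocks
$$T1\ \text{ for }a_0,\qquad M^{-1/2}R(w_j)\ \text{ for }a_j,\qquad M^{-1/2}\sum_ia_{ji}\nabla R_i(w_j)\ \text{ for }w_j. \tag{2.1}$$
We set
$$\mathcal K(T)=|\gamma(T)|^2,\qquad \mathcal K_{\rm out}(T)=|T1|^2+\frac1M\sum_j|R(w_j)|^2 .$$
A bar denotes the expectation, which is also the infinite-width value. Thus $\bar{\mathcal K}=\bar{\mathcal K}_{\rm out}+\mathbb E|\nabla R|^2$.

### 2.4. The screened forms

Dividing the convective rows by $b$ and letting $b\to\infty$ gives
$$\mathcal L_\infty=\begin{pmatrix}(\beta\cdot\nabla)I&0\\H_{\mathcal{DC}}&-E_{\mathcal{DD}}\Delta+H_{\mathcal{DD}}\end{pmatrix}.$$
For $v\in V^n$, let $T^v_iu=\langle\mathcal L_\infty(gu\,e_i),v\rangle$. Let $T^v_{\mathcal C}$ and $T^v_{\mathcal D}$ be the two parts of $T^v$, with gradients $\gamma_{\mathcal C}$ and $\gamma_{\mathcal D}$. The part $T^v_{\mathcal D}$ depends only on $v_{\mathcal D}$, and $\|T^v_{\mathcal D}\|\le C\|v_{\mathcal D}\|$. Define
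$$L(v_{\mathcal D})=\min_{v_{\mathcal C}}|\gamma_{\mathcal C}+\gamma_{\mathcal D}|^2,\qquad L^\circ(v_{\mathcal D})=\min_{v_{\mathcal C}}\big(|\gamma_{\mathcal C}|^2+|\gamma_{\mathcal D}|^2\big).$$

Since $\gamma_{\mathcal C}+\gamma_{\mathcal D}=J_1^{\mathsf T}v_{\mathcal C}+J_0^{\mathsf T}v_{\mathcal D}$, the form $L$ is the doubly screened Gram matrix of [1, Theorem 4.2]. The form $L^\circ$ is obtained by giving each group its own copy of the trunk. This deletes the cross blocks of $\Theta$ and keeps the diagonal ones, so it removes exactly the second screening. Clearly $L\le2L^\circ$.

Both forms are almost surely positive definite for $M\ge nN$. Indeed, the neurons span a dense subspace of $L^2$, so a vanishing response gives $\mathcal L_\infty^*v=0$. Coercivity gives $v_{\mathcal D}=0$, and then $\beta\cdot\nabla v_{\mathcal C}=0$ gives $v_{\mathcal C}=0$. The responses thus form an $nN$-dimensional space of analytic functions, and their values at $nN$ random points determine $v$.

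We measure the second screening at the rate $\lambda\ge0$ by
$$\mathcal S(\lambda)=\max_{v_{\mathcal D}\ne0}\ \frac{L^\circ(v_{\mathcal D})+\lambda\|v_{\mathcal D}\|^2}{L(v_{\mathcal D})+\lambda\|v_{\mathcal D}\|^2}.$$
In the frequency model of [1], $\mathcal S(0)=(1-\rho^2)^{-1}$. In an orthonormal basis of $V$, the limit flow $\dot r=-Lr$ satisfies
$$\int_0^\infty e^{-2\lambda t}|r(t)|^2\,dt=\tfrac12\,r(0)^{\mathsf T}(L+\lambda)^{-1}r(0).$$
Hence $\mathcal S(\lambda)$ is the largest factor by which sharing the trunk increases the loss accumulated over a time horizon $1/\lambda$. Complex test functions give the same maximum.

## 3. The mechanism: freezing of the kernel

### 3.1. The freezing theorem

Let $x_0=(\frac12,\dots,\frac12)$ and $\mathsf n=x_0/|x_0|$. We localize the kernel at the frequency $\xi$ by a wave packet:
$$\psi(x)=\Big(\frac\xi{2\pi}\Big)^{\frac{d-1}2}e^{\xi[\mathrm i\,\mathsf n\cdot(x-x_0)-|x-x_0|^2/2]},\qquad \widehat K=\iint_{\Omega^2}\psi(x)\,\Theta(x,x')\,\overline{\psi(x')}\,dx\,dx'.$$
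As in [1, Corollary 3.8], let $\rho=\|\widehat K_{\mathcal{CC}}^{-1/2}\widehat K_{\mathcal{CD}}\widehat K_{\mathcal{DD}}^{-1/2}\|_2$.

**Theorem 3.1 (Freezing).** *Fix $\alpha>0$ and take*
$$\xi=\frac{\xi_M}\alpha,\qquad \xi_M=\frac{2\,(2\log M)^{3/2}}{\pi\sqrt{5d}} .$$

*(i) If $\alpha>1$, then $\widehat K/\operatorname{tr}\widehat K\to I_n/n$ and $\rho\to0$ in probability.*

*(ii) If $\alpha<1$, then $\widehat K/\operatorname{tr}\widehat K$ converges in law to $Z_\alpha/\operatorname{tr}Z_\alpha$, where*
$$Z_\alpha=\sum_{k\ge1}\Gamma_k^{-1/\alpha}\,a_ka_k^{\mathsf T}$$
*and $(\Gamma_k)$ is a unit Poisson process on $(0,\infty)$ independent of $(a_k)$. The limit of $\rho$ lies in $(0,1)$ almost surely, and tends to $1$ as $\alpha\to0$.*

For $d=1$, the formula gives $\xi_M\approx9.8$ at $M=200$ and $\xi_M\approx18.5$ at $M=3200$. The sixteen B-splines of [1] reach frequencies near $60$. These values are only indicative, since the theorem is asymptotic.

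### 3.2. Response to a wave packet

Write $w\cdot\tilde x=\omega\cdot(x-x_0)+t$, so that $|w|^2=d|\omega|^2+(t-\omega\cdot x_0)^2$. Let $\varphi\in[0,\pi/2]$ be the angle between the lines of $\omega$ and $\mathsf n$. Set $y=\pi/(2|\omega|)$ and $\epsilon=\ell^{-1/8}$. Define
$$X(w)=\frac{5\pi^2\xi^2}{|\omega|^4}\exp\Big(-\xi\Big[2y\cos\varphi-y^2+\frac{t^2}{|\omega|^2}+\sin^2\varphi\Big]\Big)$$
when $\sin\varphi\le\epsilon$, $|t|\le\epsilon|\omega|$, $y\le\epsilon/4$ and $|w|\le5\sqrt\ell$. Otherwise set $X(w)=0$.

Let $r^3=\pi\sqrt{5d}\,\xi/2$, so that $r^2=2\alpha^{-2/3}\ell$. Where $X>0$, one has $2\xi y=(1+o(1))r^3/|w|$. Three properties follow from the formula.

- **(a)** $X(w)\le M^{o(1)}\exp(-(1-o(1))r^3/|w|)$.
- **(b)** Fix $0<s<5$. On the unit ball around a point with $\varphi=t=0$ and $|w|=s\sqrt\ell$, one has $X(w)=M^{o(1)}e^{-r^3/|w|}$. This ball has probability $M^{-s^2/2+o(1)}$.
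- **(c)** Along each ray, where $X>0$, the derivative of $\log X$ with respect to $|w|^2/2$ is $(1+o(1))(r/|w|)^3$.

The function $\varrho\mapsto\varrho^2/2+r^3/\varrho$ has its unique minimum $3r^2/2$ at $\varrho=r$. A mode of rate $e^{-3r^2/2}$ is therefore carried by a fraction $e^{-r^2/2}$ of the neurons. This is the origin of the exponent $3$.

**Lemma 3.2 (Packet response).** *Let $Tu=\int_{\mathbb R^d}u\,\psi A\,dx$, where $A:\mathbb C^d\to\mathbb C^n$ is entire, $|A(x)|\le Ce^{|x|}$ and $A(x_0)\to e_i$. Then $T1$ is negligible. Uniformly for $|w|\le5\sqrt\ell$, and up to negligible terms,*
$$|\nabla R|^2=(1+o(1))|\nabla R_i|^2=(1+o(1))X,\qquad |R|^2\le2|R_i|^2\le C\ell^{-2}X .$$

*Proof.* Shifting $x$ by $\mathrm i\mathsf n$ gives $T1=O(e^{-\xi/2})$. Since tanh is odd, we may assume $\omega\cdot\mathsf n\ge0$. Write $x=x_0+z\omega/|\omega|+x'$ with $x'\perp\omega$, and let $\mathsf n'$ be the component of $\mathsf n$ orthogonal to $\omega$. Shifting $x'$ by $\mathrm i\mathsf n'$ gives
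$$R(w)=e^{-\frac\xi2\sin^2\varphi}\int_{\mathbb R}\tanh(|\omega|z+t)\,e^{\xi(\mathrm iz\cos\varphi-z^2/2)}\tilde A(z)\,dz .$$
Here $\tilde A(z)$ is the mean of $A(x_0+z\omega/|\omega|+\mathrm i\mathsf n'+x')$ over a centered Gaussian $x'$ of variance $1/\xi$. The same formula holds for $\nabla R$, with $\tanh'$ and the amplitude $\tilde x\otimes A$. Since $\epsilon^2\xi\gg\ell$, both are negligible if $\sin\varphi>\epsilon$.

Otherwise, choose $Y\in[\epsilon/2,\epsilon]$ such that $|\omega|Y$ is at distance at least $1/4$ from $\pi(\mathbb Z+\frac12)$. Move the contour to $\operatorname{Im}z=Y$. There $\tanh$ and $\tanh'$ are bounded, so the new integrals are negligible.

The poles crossed are $z_k=-t/|\omega|+\mathrm i(2k+1)y$, and there are $O(\sqrt\ell)$ of them. Their residues are negligible if $|t|>\epsilon|\omega|$ or $y>\epsilon/4$. In the remaining case, the residues with $k\ge1$ are smaller than the first by a factor $e^{-c\xi y}\le M^{-c}$. Moreover $\tilde A(z_0)=e_i+o(1)$ and $\tilde A'(z_0)=O(1)$. With $\mathcal Z=\exp(\xi[\mathrm iz_0\cos\varphi-z_0^2/2-\frac12\sin^2\varphi])$, the residues give
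$$R=\frac{2\pi\mathrm i}{|\omega|}\mathcal Z\,(e_i+o(1)),\qquad \nabla R=\frac{2\pi\xi}{|\omega|^2}\mathcal Z\,(\tilde x_0\otimes e_i+o(1)).$$
The claim follows from $|\tilde x_0|^2=5/4$ and $|\omega|/\xi\le C/\ell$. ∎

### 3.3. Leverage of a neuron

The next bound covers all functionals at once. Taking the supremum over scalar $T$, define the ridge leverage
$$\Lambda_\lambda(w)=\sup_{T\neq0}\frac{|R(w)|^2+|\nabla R(w)|^2}{\mathbb E|R|^2+\lambda\|T\|^2}.$$

**Lemma 3.3 (Cube root leverage).** *Let $\lambda=M^{-\tau}$ with $\tau>0$. For every $\delta>0$,*
$$\mathbb E\big[\Lambda_\lambda\,\mathbf 1\{\Lambda_\lambda>M^{\tau/3+\delta}\}\big]\le M^{-c}.$$

*Proof.* In this proof, $r$ is defined by $\lambda=e^{-3r^2/2}$. Normalize the denominator to one, so that $\|T\|\le e^{3r^2/4}$.

*Step 1.* Let $B$ be the unit ball around $w$, with $|w|\le3r$. Then $\|R\|_{C^k(B)}\le C_kr^2e^{3r^2/4}$ for every $k$. The interpolation inequality
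$$\|R\|_{C^1(B)}\le C_s\|R\|_{L^2(B)}^{1-s}\|R\|_{C^{k(s)}(B)}^{s}$$
holds for arbitrarily small $s>0$. Hence
$$\|R\|^2_{C^1(B)}\le e^{o(r^2)}\max\big(1,\|R\|^2_{L^2(B)}\big)\le e^{|w|^2/2+o(r^2)}. \tag{3.1}$$

*Step 2.* Let $F$ be holomorphic and rapidly decreasing on the strip $|\operatorname{Im}z|\le\pi/(2q)$. Cauchy's formula with the kernel $q\coth(q(z-t))$ gives, for real $t$,
$$F(t)=\frac q{2\pi\mathrm i}\int_{\mathbb R}\tanh(q(t-s))\Big[F\Big(s+\frac{\mathrm i\pi}{2q}\Big)-F\Big(s-\frac{\mathrm i\pi}{2q}\Big)\Big]ds. \tag{3.2}$$
Fix $w_*$ with $|w_*|=r$, and write $TF$ for $T[F(w_*\cdot\tilde x)]$. Then $TF$ is given by (3.2) with the tanh replaced by $R(q(w_*-se_\circ))$. For $q\le1$ this response is at most $Cr^2\|T\|$, for every $s$.

*Step 3.* Let $1\le\kappa\le3$. We claim that
$$|R(\kappa w_*)|\le\exp\Big(\frac{r^2}2\Big[\frac32-\frac1\kappa+o(1)\Big]\Big). \tag{3.3}$$
Let $p$ run over the poles of $\tanh(\kappa z)$ with $|p|\le2\pi$. Set
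$$G_p(z)=\frac{e^{-r(z-p)^2}}{\kappa(z-p)},\qquad W_p(z)=\exp\Big(-\mathrm i\operatorname{sgn}(\operatorname{Im}p)\frac{r^2}\pi(z-p)\Big).$$
Decompose $\tanh(\kappa z)=F_0+F_1+F_2$, with $F_1=\sum_pG_p(1-W_p)$ and $F_2=\sum_pG_pW_p$.

Since $|p|\ge\pi/(2\kappa)$, one has $\|F_2\|_{C^2(\mathbb R)}\le e^{-r^2/(2\kappa)+Cr}$. The bound on $\|T\|$ gives (3.3) for $TF_2$.

The function $F_1$ is entire, and
$$|F_1(s\pm\mathrm i\pi/2)|\le\exp\big(\tfrac12r^2(1-1/\kappa)+Cr-rs^2\big).$$
Apply Step 2 with $q=1$. The range $|s|>r^{3/4}$ contributes $o(1)$. On the remaining range, (3.1) bounds the response by $e^{r^2/4+o(r^2)}$. This gives (3.3) for $TF_1$.

The function $F_0$ is holomorphic and bounded by $e^{Cr}$ on $|\operatorname{Im}z|\le3\pi/2$. Multiply it by the convolution of $\mathbf 1_{[-3r/2,\,3r/2]}$ with $\sqrt{r/\pi}\,e^{-rz^2}$. Since $|w_*\cdot\tilde x|\le\sqrt2\,r$, this changes $TF_0$ by $o(1)$. On the strip, the product is at most $e^{Cr}$, and at most $e^{-crs^2}$ when $s=|\operatorname{Re}z|\ge2r$. Apply Step 2 with $q=1/3$. For $|s|\le2r$ one has $|q(w_*-se_\circ)|\le r$, so (3.1) gives $|TF_0|\le e^{r^2/4+o(r^2)}$. This proves (3.3).

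*Step 4.* The first inequality in (3.1) extends (3.3) to $\nabla R$ for $\kappa\le2$. Hence $\Lambda_\lambda\le M^{\tau/3+\delta}$ on $|w|\le(1+\delta')r$, for small $\delta'>0$. For $|w|=\kappa r$ with $1+\delta'\le\kappa\le2$,
$$\Lambda_\lambda(w)e^{-|w|^2/2}\le\exp\Big(r^2\Big[\frac32-\frac1\kappa-\frac{\kappa^2}2+o(1)\Big]\Big)\le e^{-cr^2}.$$
For $|w|\ge2r$, use $\Lambda_\lambda(w)\le C|w|^4e^{3r^2/2}$. Integration concludes the proof. ∎

**Corollary 3.4 (Concentration down to $M^{-3}$).** *Let $\lambda=M^{-\tau}$ with $0<\tau<3$. Let $v\mapsto T^v$ be a deterministic linear map on a Hilbert space of dimension at most $M^C$, with $\|T^v\|\le C\|v\|$. With high probability, uniformly in $v$,*
$$\mathcal K(T^v)+\lambda\|v\|^2=(1+o(1))\big(\bar{\mathcal K}(T^v)+\lambda\|v\|^2\big).$$
*The same holds for $\mathcal K_{\rm out}$.*

*Proof.* Use a basis that is orthonormal for the expected form. The random part is $M^{-1}\sum_jZ_j$, with independent identically distributed $Z_j\succeq0$ such that
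$$\mathbb EZ_j\preceq I,\qquad\operatorname{tr}Z_j\le C(1+|a_j|^2)\Lambda_\lambda(w_j).$$
Choose $\delta$ with $\tau/3+\delta<1$. Discard the terms with $|a_j|>\ell$ or $\Lambda_\lambda(w_j)>M^{\tau/3+\delta}$. By Lemma 3.3, the discarded part has expected trace $o(1)$.

The other terms have norm at most $M^{1-c}$. The matrix Bernstein inequality [13] bounds the probability that their mean deviates by $s\le1$ by $2M^C\exp(-cM^cs^2)$. ∎

### 3.4. Proof of Theorem 3.1

Let $Tu=g(x_0)^{-1}\int_\Omega g\psi u$. The integral outside $\Omega$ is negligible, so the scalar case of Lemma 3.2 applies. By (2.1),
$$g(x_0)^{-2}\widehat K=\frac1M\sum_j|\nabla R(w_j)|^2a_ja_j^{\mathsf T}+\mathcal K_{\rm out}(T)\,I_n. \tag{3.4}$$

(i) Property (b) gives $\bar{\mathcal K}(T)\ge M^{-3\alpha^{-2/3}-o(1)}$, while $\|T\|\le M^{o(1)}$. Apply Corollary 3.4 to $v\mapsto vT/\|T\|$ on $\mathbb R^n$, with $3\alpha^{-2/3}<\tau<3$. The regularization term is of lower order, and $\mathbb E\widehat K$ is a multiple of $I_n$.

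(ii) By (b) and (c), there is $u>0$ with $\mathbb P(X>u)=1/M$. Properties (a) and (b) give $u=M^{-2/\alpha+o(1)}$.

The variable $|w|^2/2$ is independent of the direction of $w$ and has a gamma law of shape at least one. Its tail $\Phi$ satisfies
$$\Phi(x)=e^{-x(1+o(1))},\qquad \frac{\Phi(x+s)}{\Phi(x)}\to e^{-s}\quad(x\to\infty),\qquad \Phi(x-s)\le e^s\Phi(x)\quad(s\ge0).$$
Fix a small $\delta>0$. On each ray, let $U_z$ be the infimum of $|w|^2/2$ over $\{X>zu\}$, capped at $(1+\delta)\ell$. By (c),
$$0\le\mathbb E\,\Phi(U_z)-\mathbb P(X>zu)\le\Phi((1+\delta)\ell)=o(1/M).$$

For fixed $z$, property (a) gives $U_z\ge(1-\delta)\ell$. If neither $U_z$ nor $U_1$ is capped, then (c) gives $U_z-U_1=(\alpha+O(\delta))\log z$. Otherwise both are within $O(1)$ of the cap, and these rays contribute $o(1/M)$. Since $\delta$ is arbitrary,
$$M\,\mathbb P(X>zu)\to z^{-\alpha}.$$
The marked points $(X(w_j)/u,a_j)$ therefore converge to the Poisson process $(\Gamma_k^{-1/\alpha},a_k)$.

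It remains to control the small points. For all $z\le1$, property (c) gives $U_z\ge U_1-\alpha'\log(1/z)$, with $\alpha'=\alpha+O(\delta)<1$. Hence $M\,\mathbb P(X>zu)\le2z^{-\alpha'}$, and
$$\frac Mu\,\mathbb E\big[X\,\mathbf 1\{X\le zu\}\big]\le Cz^{1-\alpha'}.$$
Thus $u^{-1}\sum_jX(w_j)a_ja_j^{\mathsf T}$ converges in law to $Z_\alpha$, and $u^{-1}\sum_jX(w_j)$ is tight. By Lemma 3.2, the matrix (3.4) multiplied by $M/u$ has the same limit.

The matrix $Z_\alpha$ is almost surely positive definite with a nonzero cross block. Finally, $\Gamma_1^{1/\alpha}Z_\alpha\to a_1a_1^{\mathsf T}$ as $\alpha\to0$, so that its correlations tend to one in modulus. ∎

**Remark 3.5.** Corollary 3.4 fails for every $\tau>3$. Choose $\alpha<1$ with $1+2/\alpha<\tau$. Then $\widehat K$ has size $M^{-1-2/\alpha+o(1)}$, which dominates the regularization. Its correlations do not vanish, although its expectation is diagonal.

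## 4. The onset: the cube law

### 4.1. The threshold

We turn to the whole test space. From now on, $N=M^{\nu+o(1)}$ with a fixed $0<\nu<1$.

**Theorem 4.1 (Cube law).** *Let $\lambda=M^{-\tau}$. The following hold with high probability.*

*(i) If $0<\tau<3(1-\nu)$, then for all $v_{\mathcal D}$,*
$$|L(v_{\mathcal D})-L^\circ(v_{\mathcal D})|\le M^{-c}\big(L^\circ(v_{\mathcal D})+\lambda\|v_{\mathcal D}\|^2\big).$$
*In particular $\mathcal S(\lambda)\to1$.*

*(ii) If $3(1-\nu)<\tau<3$, then*
$$c\,(\log M)^2\le\mathcal S(\lambda)\le C\,(\log M)^2 .$$

Part (i) and the upper bound in (ii) hold for every test space of dimension $N$. We prove them first.

*Proof of (i).* Let $Q$ be the orthogonal projector onto the space of all $\gamma_{\mathcal C}$, $v\in V^n$. It has rank at most $nN$ and does not depend on the weights $a_{ji}$ with $i\in\mathcal D$. Let $Q_j$ be its diagonal block for $w_j$. Then $\|Q_j\|\le1$ and $\sum_j\|Q_j\|\le nN$.

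Let $(v^k_{\mathcal D})$ be an orthonormal basis for $\bar{\mathcal K}(T^v_{\mathcal D})+\lambda\|v_{\mathcal D}\|^2$. The projector $Q$ annihilates the output blocks of $\gamma_{\mathcal D}$. Averaging over the diffusive output weights in (2.1) gives
$$\mathbb E_{a_{\mathcal D}}\sum_k|Q\gamma_{\mathcal D}(v^k_{\mathcal D})|^2\le\frac CM\sum_j\|Q_j\|\,\Lambda_\lambda(w_j).$$
By Lemma 3.3, the expectation of the right-hand side is at most $CNM^{\tau/3+\delta-1}+CM^{-c}$. For small $\delta$ this is a negative power of $M$. Markov's inequality and Corollary 3.4 give, for all $v$,
$$2|\gamma_{\mathcal C}\cdot\gamma_{\mathcal D}|\le2|\gamma_{\mathcal C}||Q\gamma_{\mathcal D}|\le M^{-c}\big(|\gamma_{\mathcal C}|^2+|\gamma_{\mathcal D}|^2+\lambda\|v_{\mathcal D}\|^2\big).$$
Minimizing over $v_{\mathcal C}$ proves (i). ∎

*Proof of the upper bound in (ii).* Since $|\tilde x|\le\sqrt2<\pi/2$, the function $F(w)=R(w)e^{-w\cdot w/4}$ is holomorphic for $|\operatorname{Im}w|\le1$. Its $L^2$ norm on each translate of $\mathbb R^{d+1}$ in this tube is at most $C\|T\|$. Hence $\int e^{c|\zeta|}|\widehat F(\zeta)|^2d\zeta\le C\|T\|^2$. Splitting at $|\zeta|=C\ell$, and at $|w|=C\sqrt\ell$, gives
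$$\|\nabla F\|_{L^2}^2+\|wF\|_{L^2}^2\le C\ell^2\|F\|_{L^2}^2+\lambda\|T\|^2 .$$
Therefore
$$\bar{\mathcal K}(T)\le C\ell^2\big(\bar{\mathcal K}_{\rm out}(T)+\lambda\|T\|^2\big). \tag{4.1}$$

The diffusive output blocks do not occur in $\gamma_{\mathcal C}$, so $L\ge\mathcal K_{\rm out}(T^v_{\mathcal D})$. Evaluating at the minimizer for $L$, and using $|\gamma_{\mathcal C}|^2\le2|\gamma_{\mathcal C}+\gamma_{\mathcal D}|^2+2|\gamma_{\mathcal D}|^2$, gives $L^\circ\le2L+3\mathcal K(T^v_{\mathcal D})$. Corollary 3.4 and (4.1) conclude the proof. ∎

### 4.2. Capture of the largest neurons

For $0<\varsigma<1$, let $\mathcal E_\varsigma$ be the set of neurons $j$ such that $|w_j|^2\ge2\varsigma\ell$ and the hyperplane $\{x:w_j\cdot\tilde x=0\}$ meets $[\frac14,\frac34]^d$. The second condition depends only on the direction of $w_j$ and has positive probability. Thus $|\mathcal E_\varsigma|=M^{1-\varsigma+o(1)}$ with high probability.

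The test space is far too small to separate all $M$ neurons. It can nevertheless address each neuron of $\mathcal E_\varsigma$ while leaving all the others almost untouched.

**Proposition 4.2 (Capture).** *Let $1-\nu<\varsigma<1$, let $\delta>0$ be small, and set $\eta=\exp(-h^{-1+\delta})$. With high probability the following holds. For every $j\in\mathcal E_\varsigma$, every component $i$ and every $Y\in\mathbb R^{d+2}$, there is $v\in V^n$ with $|T^v1|\le\eta|Y|$ whose response satisfies*
$$\big|(R_{i'},\nabla R_{i'})(w_{j'})-\delta_{ii'}\delta_{jj'}Y\big|\le\eta|Y|\qquad\text{for all }i'\le n,\ j'\le M .$$
*If $i\in\mathcal C$, one can take $v_{\mathcal D}=0$.*

For a polynomial $P$ in $d$ variables, $\|P\|$ denotes the sum of the moduli of its coefficients. We use two classical inequalities. Mahler's inequality [14] gives
$$\|P\|\,\|P'\|\le2^{d\deg(PP')}\|PP'\|.$$
The Remez inequality of Brudnyi and Ganzburg [15] gives, for a measurable subset $S$ of a convex body $K\subset\mathbb R^d$,
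$$\sup_K|P|\le(4d|K|/|S|)^{\deg P}\sup_S|P|.$$

*Proof.* We may assume $|Y|=1$. Let $k_1,k_2,k_3$ be the integer parts of $h^{-1+\delta}$, $h^{-1+\delta/2}$ and $h^{-1+\delta/4}$. Each exceeds the previous one by a power of $M$. Choose $\varsigma'\in(1-\nu,\varsigma)$ and let $\mathcal E'=\{j:|w_j|^2\ge2\varsigma'\ell\}$. For small $\delta$, with high probability,
$$|\mathcal E'|+k_2^{d-1}=o(k_1^d). \tag{4.2}$$

*Step 1. Taylor functionals.* Fix $x_*\in[\frac14,\frac34]^d$ and write $w\cdot\tilde x=\omega\cdot(x-x_*)+t$. To a complex polynomial $P=\sum_\mu P_\mu\zeta^\mu$ with $P(0)=0$, associate
$$T_Pu=\sum_\mu P_\mu\,\frac{\partial^\mu u(x_*)}{|\mu|!}.$$
Then $T_P1=0$. The partial fraction expansion of tanh gives the response
$$R_P(w)=-\sum_{p\in\mathrm i\pi(\mathbb Z+1/2)}\frac{P(\zeta_p)}{p-t},\qquad\zeta_p=\frac\omega{p-t}. \tag{4.3}$$

*Step 2. Splines reproduce derivatives.* Let $\mathbb D$ be the polydisc of radius $1/\ell$ around $x_*$. We claim that for $|\mu|\le3k_2$ there is $v\in V$ with
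$$|\langle F,v\rangle-\partial^\mu F(x_*)|\le e^{-k_3}\sup_{\mathbb D}|F| \tag{4.4}$$
for every $F$ holomorphic on $\mathbb D$.

Consider first one variable. Equip the polynomials $q$ of degree at most $k_3$ with the supremum norm on the disc of radius $\varrho=2k_3h$ around $x_*$. Bernstein's inequality gives $2h\|q'\|_\infty\le\|q\|_\infty$. Since $B_h$ is even and supported in $[-2h,2h]$, Taylor's formula gives
$$\|B_h*q-q\|_\infty\le(\cosh1-1)\|q\|_\infty .$$
Lagrange interpolation at the $k_3+1$ nodes $x_k$ nearest to $x_*$ then gives
$$\|q\|_\infty\le C^{k_3}\max_k|(B_h*q)(x_k)|.$$

By Cauchy's estimate, duality and tensor products, there is $v\in V$ that reproduces $\partial^\mu q(x_*)$ for all $q$ of degree at most $k_3$. It is supported in the cube of radius $\varrho$, and $\|v\|_{L^1}\le C^{k_3}M^{Ck_2}$. On this cube, the Taylor remainder of $F$ is at most $2(\varrho\ell)^{k_3}\sup_{\mathbb D}|F|$, and $\varrho\ell\le M^{-c}$. This proves (4.4).

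*Step 3. Passing through the operator.* Let $\deg P\le2k_2$. Leibniz's rule, applied to $u=g^{-1}(gu)$, gives
$$T_Pu=[\tilde P(\partial)(gu)](x_*),$$
where $\tilde P$ depends linearly on $P$, $\deg\tilde P\le2k_2$ and $\|\tilde P\|\le M^{Ck_2}\|P\|$.

Call $P$ *admissible* if $\tilde P$ is divisible by the nonzero polynomial $\det\mathcal L_\infty$. This imposes $O(k_2^{d-1})$ linear conditions. For admissible $P$ and a vector function $u$, Cramer's rule expresses $T_Pu_i$ through the derivatives of $\mathcal L_\infty(gu)$ at $x_*$ of order at most $3k_2$. By Mahler's inequality, the coefficients are at most $M^{Ck_2}\|P\|$. If $i\in\mathcal C$, only convective rows occur, because $\mathcal L_\infty$ is block triangular.

When the entries of $u$ are $1$, $\sigma_{w_j}$ or its $w$-derivatives, $\mathcal L_\infty(gu)$ is holomorphic and $O(\ell)$ on $\mathbb D$. By (4.4), there is $v\in V^n$ such that, on these functions,
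$$T^v_{i'}=\delta_{ii'}T_P+O\big(e^{-k_3/2}\|P\|\big). \tag{4.5}$$
Moreover $v_{\mathcal D}=0$ if $i\in\mathcal C$.

*Step 4. Removing the other large neurons.* Take $1/\ell$-nets of $[\frac14,\frac34]^d$ and of the unit sphere of $\mathbb R^{d+1}$, with at most $\ell^C$ points. For each pair $(x_*,\hat w)$ of net points, define the linear form
$$\chi(\omega)=\hat w\cdot(\sqrt d\,\omega,\,-\omega\cdot x_*)=\hat w\cdot(w-te_\circ).$$
For every neuron and every pole,
$$|\chi(\zeta_p)|\le\frac{|w|+|t|}{|p-t|}\le\frac2\pi|w|+1. \tag{4.6}$$

For each pair and each $j$, choose $P_1$ of degree at most $k_1$, with $\|P_1\|=1$, having the following property. For all $P_2$ of degree at most $3$, the polynomial
$$P=\chi^{k_2}P_1P_2$$
is admissible, and $R_P$ and $\nabla R_P$ vanish at every $w_{j'}$ with $j'\in\mathcal E'\setminus\{j\}$. These are $O(|\mathcal E'|+k_2^{d-1})$ homogeneous linear conditions, so (4.2) guarantees a solution. We choose $P_1$ as a measurable function of $(w_{j'})_{j'\ne j}$, taking $P_1=1$ if there is no solution. It is then independent of $w_j$.

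Let $p_\pm=\pm\mathrm i\pi/2$, with corresponding points $\zeta_\pm$. For fixed $|t|\le C\sqrt\ell$, the polynomial $\omega\mapsto P_1(\omega/(p_\pm-t))$ has supremum at least $(C\ell)^{-k_1}$ on the real unit ball. By the Remez inequality, its modulus exceeds $M^{-Ck_1}$ on $\{|\omega|\le2\sqrt\ell\}$ outside a set of measure $M^{-3}$. The pair $(\omega,t)$ has a bounded density. A union bound shows that, with high probability, for all $j$ and all net pairs,
$$|P_1(\zeta_\pm(w_j))|\ge M^{-Ck_1}. \tag{4.7}$$

*Step 5. Prescribing the response at $w_j$.* Fix $j\in\mathcal E_\varsigma$. Choose $x_*$ within $1/\ell$ of its hyperplane, and $\hat w$ within $1/\ell$ of $w_j/|w_j|$. For this neuron, $t=o(1)$, $|\zeta_+-\zeta_-|\ge1$, and
$$\chi_*:=|\chi(\zeta_\pm)|=(2/\pi+o(1))\,|w_j|.$$

Let $R_\pm$ be the terms of (4.3) with $p=p_\pm$. The value and the $\omega$-gradient of $R_\pm$ can be prescribed freely through $P(\zeta_\pm)$ and $\nabla P(\zeta_\pm)$. The last derivative is given by
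$$\partial_tR_\pm=\frac{R_\pm+\omega\cdot\nabla_\omega R_\pm}{p_\pm-t}.$$
Assign the required $\omega$-gradient to $R_+$, and zero to $R_-$. The required value and $t$-derivative of $R_++R_-$ then determine the two values $R_\pm$, because $1/(p_+-t)-1/(p_--t)$ is bounded away from zero. Hence $R_++R_-$ has value and gradient $Y$ at $w_j$ for suitable values of $P$ and $\nabla P$ at $\zeta_\pm$, of size at most $\ell^C$.

By (4.7) and two-point Hermite interpolation, these values are attained with
$$\deg P_2\le3,\qquad\|P_2\|\le\chi_*^{-k_2}M^{Ck_1}.$$
At the other poles of neuron $j$, one has $|\chi(\zeta_p)|\le\chi_*/2$. At every pole of a neuron outside $\mathcal E'$, the bound (4.6) and $\varsigma'<\varsigma$ give $|\chi(\zeta_p)|\le(1-c)\chi_*$. At all these points $|\zeta_p|\le C\sqrt\ell$, and so
$$|P(\zeta_p)|+|\nabla P(\zeta_p)|\le(1-c)^{k_2}M^{Ck_1}|\zeta_p| .$$
Since $\sum_p|p-t|^{-2}\le C$, their total contribution to $R_P$ and $\nabla R_P$ is at most $e^{-ck_2}$. The neurons of $\mathcal E'\setminus\{j\}$ have zero response and zero gradient by construction.

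Finally $\|P\|\le M^{Ck_2}$, so the error in (4.5) is $o(\eta)$. Taking the real part of $v$ completes the proof. ∎

### 4.3. Proof of the lower bound in Theorem 4.1(ii)

Choose $1-\nu<\varsigma'<\varsigma<\tau/3$. Take the packet $\psi$ of Section 3 with $\alpha=\varsigma^{-3/2}$, so that $r^2=2\varsigma\ell$.

*Step 1. A spline packet.* Fix $i\in\mathcal D$. Summing over the nodes of $V$, set
$$v_{\mathcal D}=\frac{h^d}{\varepsilon_i\,\xi^2g(x_0)}\sum_k\psi(x_k)B_h(\cdot-x_k)\,e_i,\qquad v_{\mathcal C}=0 .$$
Then $\|v_{\mathcal D}\|\le M^{o(1)}$. Let $u$ be $1$, $\sigma_w$ or a $w$-derivative of $\sigma_w$, with $|w|\le5\sqrt\ell$. Adding the missing nodes of $h\mathbb Z^d$ changes $T^vu$ by $O(e^{-c\xi})$. The summand is holomorphic for $|\operatorname{Im}x|\le1/\ell$. Poisson summation therefore replaces the sum by an integral, with error $O(e^{-c/(h\ell)})$. Up to negligible terms,
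$$T^vu=\int_{\mathbb R^d}u\,\psi A,\qquad A=\frac{g\,\mathcal L_\infty^*\big((B_h*\psi)\,e_i\big)}{\varepsilon_i\,\xi^2g(x_0)\,\psi}.$$
Since $h\xi\to0$, this amplitude is entire, is bounded by $Ce^{|x|}$, and satisfies $A(x_0)\to e_i$. Lemma 3.2 applies.

The region $|w|>5\sqrt\ell$ contributes $O(M^{-12})$ to the expectations. With (b), we obtain
$$\mathcal K_*:=\bar{\mathcal K}(T^v_{\mathcal D})\ge M^{-3\varsigma-o(1)},\qquad \bar{\mathcal K}_{\rm out}(T^v_{\mathcal D})+\lambda\|v_{\mathcal D}\|^2\le C\ell^{-2}\mathcal K_*. \tag{4.8}$$
By Corollary 3.4, $L^\circ(v_{\mathcal D})\ge\mathcal K(T^v_{\mathcal D})\ge\mathcal K_*/2$.

*Step 2. The packet lives on captured neurons.* If $X(w)>0$, the hyperplane of $w$ passes within $\epsilon$ of $x_0$. So if $j\notin\mathcal E_{\varsigma'}$, then either $X(w_j)=0$ or $|w_j|^2<2\varsigma'\ell$. The function $\varrho^2/2+r^3/\varrho$ decreases strictly on $(0,r)$. Property (a) and Markov's inequality give
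$$\frac1M\sum_{j\notin\mathcal E_{\varsigma'}}|a_j|^2X(w_j)\le M^{-3\varsigma-c}. \tag{4.9}$$

*Step 3. Cancellation by the transport equation.* Fix $i'\in\mathcal C$. For each $j\in\mathcal E_{\varsigma'}$, apply Proposition 4.2 in the component $i'$ to the real and imaginary parts of
$$Y_j=\Big(0,\ -a_{ji'}^{-1}\sum_ka_{jk}\nabla R_k(w_j)\Big).$$
Add the resulting convective test functions to $v$. By (2.1), this cancels the hidden blocks of all neurons in $\mathcal E_{\varsigma'}$ and leaves the other blocks unchanged, up to negligible terms.

By Lemma 3.2, the output blocks have energy at most $C\mathcal K_{\rm out}(T^v_{\mathcal D})$ plus a negligible term. The remaining hidden blocks are bounded by (4.9). With Corollary 3.4 and (4.8),
$$L(v_{\mathcal D})+\lambda\|v_{\mathcal D}\|^2\le C\ell^{-2}\mathcal K_* .$$
Hence $\mathcal S(\lambda)\ge c\ell^2$. ∎

Along this packet, the trunk supplies all but a fraction $O(\ell^{-2})$ of the unscreened rate. After screening, the rate falls to the order supplied by the output layer alone.

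## 5. The cost: the whole spectrum

Without regularization, the output layer no longer limits the loss.

**Theorem 5.1 (Collapse of the diffusive rates).** *Let $N=M^{\nu+o(1)}$ with $0<\nu<1$, and let $0<\delta<1$. With high probability,*
$$L\le\exp(-h^{-1+\delta})\,L^\circ$$
*on a subspace of dimension at least $N^{1-\delta}$. Moreover, the geometric means of the eigenvalues satisfy*
$$\Big(\frac{\det L}{\det L^\circ}\Big)^{1/(|\mathcal D|N)}\le\exp(-h^{-1+\delta}).$$

*Proof.* Choose $\delta_1<\delta/(d+1)$. Take $\varsigma>1-\nu$ close enough to $1-\nu$ that $|\mathcal E_\varsigma|\ge N^{1-\delta_1}$. Apply Proposition 4.2 with an exponent smaller than $\delta_1$ and with $Y=(0,e_\circ)$. Denote the resulting test functions by $v^{i,j}$. Fix $i\in\mathcal D$ and $i'\in\mathcal C$, and set
$$v^j=\sqrt M\,\Big(\frac{v^{i,j}}{a_{ji}}-\frac{v^{i',j}}{a_{ji'}}\Big),\qquad j\in\mathcal E_\varsigma .$$
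Let $\mathsf e_j$ be the unit parameter vector of the bias of neuron $j$. By (2.1),
$$\gamma_{\mathcal D}(v^j)=\mathsf e_j+O(M^C\eta),\qquad \gamma_{\mathcal C}(v^j)=-\mathsf e_j+O(M^C\eta).$$
For $v=\sum_jz_jv^j$, it follows that
$$L^\circ(v_{\mathcal D})\ge|\gamma_{\mathcal D}|^2\ge\tfrac12|z|^2,\qquad L(v_{\mathcal D})\le M^C\eta^2|z|^2 .$$
The functions $v^j_{\mathcal D}$ are thus linearly independent, and $L\le\exp(-h^{-1+\delta_1})L^\circ$ on their span. This proves the first claim.

By the min-max principle, at least $N^{1-\delta_1}$ eigenvalues of $L$ relative to $L^\circ$ obey this bound. All the others are at most $2$. Hence
$$\frac1{|\mathcal D|N}\log\frac{\det L}{\det L^\circ}\le\log2-c\,h^{-1+(d+1)\delta_1},$$
which gives the second claim. ∎

## 6. Conclusion

The second screening of a shared trunk is small only on the fast part of the spectrum.

*Mechanism (Q1).* A mode of rate $\lambda$ is carried by a fraction $\lambda^{1/3+o(1)}$ of the neurons. When this fraction reaches $1/M$, the kernel stops averaging and its outputs become correlated.

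*Onset (Q2).* The transport equations capture $N^{1-o(1)}$ of the largest neurons. The screening appears when a mode relies on fewer neurons than that, which happens at $\lambda=(N/M)^{3+o(1)}$.

*Cost (Q3).* No polynomial width prevents an almost exponential loss on the geometric mean of the diffusive rates.

These results have three limits. They concern the Jacobian at initialization of a network with one hidden layer. Sections 4 and 5 take $b\to\infty$ first, as does the discrete theorem of [1], and they do not assert that this limit is reached at moderate Péclet numbers. Theorem 5.1 bounds the worst direction and the geometric mean, but does not determine the loss on the single smallest eigenvalue.

## References

1. A. O. Kouma, G. J.-M. Bomisso, Double screening and Péclet threshold in VPINN training for heterogeneous coupled convection-diffusion-reaction systems, arXiv:2607.21352 (2026).
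2. E. Kharazmi, Z. Zhang, G. E. Karniadakis, Variational physics-informed neural networks for solving partial differential equations, arXiv:1912.00873 (2019).
3. A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, NeurIPS (2018).
4. Z. Lyu, Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints, arXiv:2610.04357 (2026).
5. Y. Park, J. Kim, J. Hong, Coupling-robust accuracy in multiphysics physics informed neural networks via Kronecker-preconditioned optimization, arXiv:2605.23391 (2026).
6. F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (2017).
7. H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh, Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees, ICML (2017).
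8. B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981).
9. G. Ben Arous, L. V. Bogachev, S. A. Molchanov, Limit theorems for sums of random exponentials, Probab. Theory Related Fields 132 (2005).
10. S. Favaro, S. Fortini, S. Peluchetti, Large-width asymptotics and training dynamics of α-stable ReLU neural networks, Trans. Mach. Learn. Res. (2024).
11. C. Fefferman, Reconstructing a neural net from its output, Rev. Mat. Iberoamericana 10 (1994).
12. M. Rudelson, R. Vershynin, The Littlewood–Offord problem and invertibility of random matrices, Adv. Math. 218 (2008).
13. J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
14. K. Mahler, On some inequalities for polynomials in several variables, J. London Math. Soc. 37 (1962).
15. Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in n variables, Math. USSR Izv. 7 (1973).
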